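# A Note on Optimal Covering Augmentation for Arbitrary Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patkar and Narayanan solve *optimal covering augmentation* for the polymatroid of a graph $(V,E)$ with $O(|V|)$ maximum flows. We remove the assumption that the matroid is graphic. Consider any loopless matroid with $m$ elements and rank $\rho$, given by an independence oracle, with nonnegative real weights. Our Monte Carlo algorithm finds the fractional arboricity and a minimum cost augmentation exactly, using $O(m\rho\log^4 m)$ oracle calls and $O(m\rho^2\log^4 m)$ further arithmetic operations. Even for testing membership in the matroid polytope, the earlier strongly polynomial algorithms known to us have oracle bounds that are nearly cubic in $m$, or worse. The main tool is a push-relabel method in which each relabelling is justified by a random sample of bases.

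**keywords:** Matroids, Polymatroids, Randomized Algorithms, Analysis of Algorithms.

## 1 Introduction

Let $M$ be a loopless matroid on a set $E$ with rank function $r$, and put $m=|E|$ and $\rho=r(E)$. For a vector $x$ and $X\subseteq E$, write $x(X)=\sum_{e\in X}x(e)$. The polymatroid of $M$ at level $\lambda>0$ is
$$P(\lambda)=\{x\in\mathbf R_+^E \mid x(X)\le\lambda\, r(X)\text{ for all }X\subseteq E\}.$$
The *fractional arboricity* of a nonzero weight vector $w\in\mathbf R_+^E$ is $\sigma=\max_{X\ne\emptyset}w(X)/r(X)$. Given real costs $c$ on $E$, *optimal covering augmentation* asks for a cheapest base $x\ge w$ of $P(\sigma)$. Such a base adds as much weight as is possible without increasing $\sigma$.

For the matroid of a graph $(V,E)$, Gabow [14] solved this problem in $O(|V|^2|E|\log(|V|^2/|E|))$ time. Patkar and Narayanan [19] reached the same bound with a greedy algorithm that makes $O(|V|)$ minimization steps, each a single maximum flow. Barahona [2] obtained this bound for the related reinforcement problem. More recently, almost-linear time has been reached for the arboricity and the principal partition of graphs with polynomially bounded integer weights [10, 6], and for minimum cost tree packing with unit capacities [11]. All of these algorithms are specific to graphs.

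For a general matroid, even deciding whether $w\in P(\lambda)$ has been expensive. Cunningham [7] gave a strongly polynomial algorithm, and Narayanan [18] gave one of complexity $O(m^3\rho^2)$. General submodular minimization needs $O(m^2\log(mW))$ rank evaluations for integer data bounded by $W$ [17]. Independently of the data, it needs $O(m^3\log\log m/\log m)$ evaluations in polynomial time, or $O(m^2\log m)$ in exponential time [16]. Matroid reinforcement was studied by Barahona and Kerivin [3] and by Quanrud [20]. Quanrud's exact bounds are pseudo-polynomial, for example $\tilde O(m+\lambda\rho^2)$ independence tests for integer data.

In this note we solve optimal covering augmentation, including the computation of $\sigma$, for **every loopless matroid and real weights**. The algorithm makes $O(m\rho\log^4m)$ independence tests, takes $O(m\rho^2\log^4m)$ further time, and is correct with high probability. It also allows upper bounds on the new weights. Up to logarithmic factors, it makes as many tests as the direct listing of the fundamental circuits of one base, and its remaining time is the bound that [14, 19] obtain for graphs.

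To our knowledge this oracle bound is new even for membership testing. It does not improve on [17] when $\rho$ is close to $m$ and the weights are small integers, or on [20] when the data are integers and the level is small. For graphs, specialized tools are faster than the general algorithm. Appendix 5.3 records what our reductions give when combined with them.

Several ingredients are borrowed. Bisecting a chain of nested minimizers is standard in parametric optimization (see [13, 15]). Push-relabel on a list of bases comes from Frank and Miklós [12] and Quanrud [20], and we combine it with ordinary bit scaling. Narayanan [18] recovers an exact minimizer from a rounded problem. Finishing by flows from a random tree that fits the optimum is the method of [5, 10] for directed cuts, and [10] also uses a network of fundamental circuits. The new ingredient is a relabelling rule that inspects only a sample of the bases. Its labels need not be valid for any single base, but we show that their average error is only logarithmic.

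## 2 Preliminaries and Notation

Arithmetic operations and comparisons on reals take unit time, as does drawing $O(\log m)$ random bits. Oracle calls are counted separately, but the time to write down each queried set is included in our time bounds. Logarithms in $O$-bounds are taken to be at least 1.

Write $P=P(1)$. For $a\in\mathbf R_+^E$ let $f_a(X)=r(X)-a(X)$. This function is submodular, so it has a unique largest minimizer $\hat X(a)$. The *minimization step* is the problem of finding $\hat X(a)$ for a given $a\in[0,1]^E$.

**Fact 1** (Edmonds [8]) *Every maximal vector of $\{x\in P\mid x\le a\}$ has total $a(E)+\min f_a$.*

Let $\mathrm{cl}$ denote closure in $M$. For a base $B$ of $M$, let $C_B(e)$ be the unique minimal subset of $B$ that spans $e$. Thus for $S\subseteq B$ we have $e\in\mathrm{cl}(S)$ if and only if $C_B(e)\subseteq S$. If $e\notin B$, then $C_B(e)+e$ is a circuit, and $B-b+e$ is a base exactly for $b\in C_B(e)$.

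Put $\Gamma_B(X)=\bigcup_{e\in X}C_B(e)$, and say that $B$ *fits* $X$ if $|B\cap X|=r(X)$. The set $\Gamma_B(X)$ spans $X$, and it equals $B\cap X$ when $B$ fits $X$. Hence
$$r(X)\le|\Gamma_B(X)|,\quad\text{with equality if }B\text{ fits }X.\tag{1}$$

We also use the following result on flows with real capacities.

**Fact 2** (Ahuja, Orlin, Stein and Tarjan [1], extending [15]) *In a bipartite network with $\alpha$ arcs and $k$ nodes on its smaller side, a maximum flow can be found in $O(k\alpha\log\alpha)$ time. Suppose the capacities of the arcs leaving the source are nondecreasing in a parameter and all other capacities are constant. Then the same total time suffices to find minimum cuts for $O(k)$ increasing parameter values supplied on-line.*

## 3 Bisected Greedy Algorithm for Arbitrary Matroids

Let $w\in P(\lambda)$, and let $u\ge w$ be a vector of upper bounds, possibly infinite. We solve the following problem, which is optimal covering augmentation when $\lambda=\sigma$ and $u=\infty$.

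**System 1** *$x\in P(\lambda)$, $w\le x\le u$, $x(E)$ is maximum, and subject to this $\sum_e c(e)x(e)$ is minimum.*

After dividing by $\lambda$ we may take $\lambda=1$. Vectors in $P$ have entries at most 1, so we may also take $u\le1$. Number the elements $1,\dots,m$ by nondecreasing cost. For $0\le i\le m$, let $a_i$ agree with $u$ on $\{1,\dots,i\}$ and with $w$ elsewhere. Put $X_i=\hat X(a_i)$ and $\mu_i=f_{a_i}(X_i)$. The next lemma restates the polymatroid greedy algorithm, and is proved in Appendix 5.1.

**Lemma 1** *The vector $x(i)=u(i)+\mu_i-\mu_{i-1}$, $1\le i\le m$, solves System 1.*

**Lemma 2** $X_0\subseteq X_1\subseteq\dots\subseteq X_m$.

**Proof:** Let $a\le a'$, $X=\hat X(a)$ and $X'=\hat X(a')$. Then
$$f_{a'}(X\cup X')-f_{a'}(X')\le f_{a'}(X)-f_{a'}(X\cap X')\le f_a(X)-f_a(X\cap X')\le0.$$
So $X\cup X'$ minimizes $f_{a'}$, and $X\subseteq X'$. **q.e.d**

We find this chain by bisection.

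**Algorithm Bisected-Greedy**

- call Split$(0,m,\emptyset,E)$
- compute $\mu_0,\dots,\mu_m$ and return the vector of Lemma 1

**Procedure** Split$(l,k,A,Z)$

- if $l>k$, return
- let $i=\lfloor(l+k)/2\rfloor$
- let $Y$ solve the minimization step for $a_i$ in the minor $(M|Z)/A$ (with $Y=\emptyset$ if $Z=A$)
- set $X_i=A\cup Y$
- call Split$(l,i-1,A,X_i)$ and Split$(i+1,k,X_i,Z)$

A *round* consists of the calls at one depth of the recursion.

**Proposition 1** *Bisected-Greedy solves System 1 with at most $m+1$ minimization steps, arranged in $\lceil\log_2(m+2)\rceil$ rounds. The minors in a round are loopless, have disjoint ground sets, and have ranks summing to at most $\rho$. The other work takes $O(m\log m)$ oracle calls and $O(m\rho\log m)$ time.*

**Proof:** By Lemma 2 and induction, each call satisfies $A\subseteq X_j\subseteq Z$ for $l\le j\le k$. The minor has rank function $r(A\cup Y)-r(A)$, so its largest minimizer is $X_i\setminus A$. Lemma 1 now gives correctness.

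The pairs $A\subseteq Z$ in one round are nonoverlapping segments of a chain. This gives disjointness and the bound on the ranks. Largest minimizers are flats, so no loops arise.

Each call stores the list $Z\setminus A$ and a base of $A$, which it extends greedily to a base of $X_i$. This gives $r(X_i)$ at a cost of $O(m)$ oracle calls per round. The calls with $l>k$ list the successive differences of the chain. From these, all the values $a_i(X_i)$ follow by a running sum. **q.e.d**

It remains to carry out the minimization step. By (1), a base that fits $\hat X(a)$ lets us replace $r$ by $|\Gamma_B(\cdot)|$. The resulting problem is a flow problem, as Appendix 5.2 shows.

**Lemma 3** *Given a base $B$ and $a\in\mathbf R_+^E$, each of the following can be found with $O(m\rho)$ oracle calls and $O(m\rho^2\log m)$ time:*

*(a) the minimum of $|\Gamma_B(X)|-a(X)$ and its largest minimizer, which is a flat;*

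*(b) the maximum of $a(X)/|\Gamma_B(X)|$ over nonempty $X$.*

The next algorithm builds a list of bases $B_1,\dots,B_N$, most of which fit the unknown set $\hat X(a)$. Its input is $a\in[0,1]^E$ and a failure probability $\delta\le1/2$. Let $h$ be the least power of two with $h\ge48\rho(1+\log_2h)$, so that $h=O(\rho\log\rho)$. Put
$$K=\lceil\log_2(8m)\rceil+1,\qquad s=\lceil\ln((K+2)mh/\delta)\rceil.$$

Each element has a *price* $p(e)\in\{0,\dots,h\}$, and we write $L_j=\{e\mid p(e)\ge j\}$. The *load* $\ell(e)$ is the number of indices $i$ with $e\in B_i$. An element is *active* if $\ell(e)<\lfloor Na(e)\rfloor$ and $p(e)<h$. For an integer $q\geq1$, let $d(q)$ be the largest power of two dividing $q$.

**Algorithm Guide-Bases**

- set $N=1$ and $p=0$, and let $B_1$ be any base
- repeat (one *phase*)
  - while there is an active element, choose one as $e$ and do (one *walk*)
    - while $e$ is active do (one *trial*)
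      - set $q=p(e)+1$ and $d=d(q)$
      - draw $sd$ indices independently and uniformly from $\{1,\dots,N\}$
      - if some drawn $i$ has $e\notin\mathrm{cl}(B_i\cap L_{q-d})$, *exchange*: take one such $i$, let $b$ have least price in $C_{B_i}(e)$, set $B_i=B_i-b+e$, and continue with $b$ as the current element $e$
      - otherwise, *raise*: set $p(e)=q$
  - if $N\ge8m$, return $B_1,\dots,B_N$
  - duplicate every base in the list and double $N$

We now state the two theorems. They are proved in the subsections that follow.

**Theorem 1** *For a loopless matroid, $a\in[0,1]^E$ and $0<\delta\le1/2$, the minimization step can be solved with probability at least $1-\delta$ using $O(m\rho\log^2m\,\log(m/\delta))$ independence tests and $O(m\rho^2\log^2m\,\log(m/\delta))$ further time.*

**Theorem 2** *Fix a constant $\gamma>0$. For a loopless matroid with $m\geq2$ elements and rank $\rho$, nonzero weights $w\in\mathbf R_+^E$ and real costs, the fractional arboricity and an optimal covering augmentation can be computed with probability at least $1-m^{-\gamma}$ using $O(m\rho\log^4m)$ independence tests and $O(m\rho^2\log^4m)$ further time. The same holds for every instance of System 1.*

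### 3.1 Correctness of the Guide-Bases Algorithm

Let $\varphi(e,j)$ be the current fraction of indices $i$ with $e\notin\mathrm{cl}(B_i\cap L_j)$. It is nondecreasing in $j$. Call a run *sound* if every trial that ends in a raise begins with $\varphi(e,q-d)\le1/d$. Section 3.2 shows that every run terminates and that a run is sound with probability at least $1-\delta$.

**Lemma 4** *The following hold in every run.*

*(a) An exchange produces a base, and it satisfies $p(b)\le p(e)-d$.*

*(b) For fixed $e$ and $j$, the value $\varphi(e,j)$ never increases.*

*(c) If $p(e)>0$, then $\ell(e)\le\lfloor Na(e)\rfloor$.*

**Proof:** (a) Since $q-d\le p(e)$, we have $e\in L_{q-d}$. The condition $e\notin\mathrm{cl}(B_i\cap L_{q-d})$ therefore implies $e\notin B_i$, so $B_i-b+e$ is a base. It also implies $C_{B_i}(e)\not\subseteq L_{q-d}$. Hence $p(b)\le q-d-1=p(e)-d$.

(b) We check that no set $\mathrm{cl}(B_i\cap L_j)$ shrinks. A raise can only enlarge $L_j$. Consider an exchange. If $j>p(b)$, nothing leaves $B_i\cap L_j$. If $j\le p(b)$, the whole circuit $C_{B_i}(e)+e$ lies in $L_j$, so the new set $B_i\cap L_j$ still spans $b$. Duplication leaves all fractions unchanged.

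(c) Only an active element has its price or load increased, and a load increases by one at a time. Duplication preserves the inequality because $2\lfloor Na(e)\rfloor\le\lfloor2Na(e)\rfloor$. **q.e.d**

The sample sizes were chosen to give the following decay.

**Lemma 5** *At the end of a sound run, $\varphi(e,j)\le 6/(p(e)-j+1)$ whenever $1\le j\le p(e)$.*

**Proof:** Put $D=p(e)-j+1$. The claim is trivial if $D<3$. Otherwise let $d$ be the largest power of two with $3d\le D$, so that $6d>D$.

The interval $[j+d,\,p(e)]$ contains $D-d\ge2d$ integers. One of them, say $q$, is an odd multiple of $d$. Then $d(q)=d$ and $q-d\ge j$. When the price of $e$ was raised to $q$, soundness gave $\varphi(e,q-d)\le1/d$. By Lemma 4(b) this still holds at the end. Thus $\varphi(e,j)\le\varphi(e,q-d)\le1/d<6/D$. **q.e.d**

**Lemma 6** *Let $B$ be chosen uniformly from the list returned by a sound run. For every $X\subseteq E$,*
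$$\Pr[B\text{ does not fit }X]\le f_a(X)-\min f_a+\tfrac14 .$$

**Proof:** Put $y=\ell/N$, so that the expectation of $|B\cap X|$ is $y(X)$. Choose a base $B^*$ greedily by nonincreasing final price. Then $B^*\cap L_j$ spans $L_j$ for every $j$.

Consequently $L_j$ is spanned by $B_i\cap L_j$ together with those elements of $B^*\cap L_j$ that lie outside $\mathrm{cl}(B_i\cap L_j)$. Averaging over $i$ gives
$$r(L_j)-y(L_j)\le\sum_{e\in B^*\cap L_j}\varphi(e,j).$$
Summing over $j$ and using Lemma 5,
$$\sum_{j=1}^h\big(r(L_j)-y(L_j)\big)\le\sum_{e\in B^*}\sum_{j=1}^{p(e)}\frac6{p(e)-j+1}\le6\rho(1+\log_2h)\le\frac h8 .$$
So some $L=L_j$ with $1\le j\le h$ has $r(L)-y(L)\le1/8$.

Elements of $L$ have positive price, so $a-y\ge0$ on $L$ by Lemma 4(c). Elements outside $L$ have price below $h$ and are inactive, so $a-y\le1/N$ there. Since $N\ge8m$,
$$(a-y)(X)\le(a-y)(L)+\tfrac18=r(L)-y(L)-f_a(L)+\tfrac18\le\tfrac14-\min f_a .$$
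Therefore
$$r(X)-y(X)=f_a(X)+(a-y)(X)\le f_a(X)-\min f_a+\tfrac14 .$$
The left side is the expectation of the nonnegative integer $r(X)-|B\cap X|$, which is zero exactly when $B$ fits $X$. Markov's inequality completes the proof. **q.e.d**

### 3.2 Bound on Number of Trials in the Guide-Bases Algorithm

A trial with a large value of $d$ is expensive. Such trials seldom end in a raise, and when they end in an exchange they are paid for by a large drop in price.

**Lemma 7** *Every run has at most $(K+2)mh$ trials, and the sum of $d$ over all trials is $O(mh\log m)$.*

**Proof:** There are $K$ phases. Prices never fall and are not reset, so there are at most $mh$ raises in all. Each power of two $d\le h$ equals $d(q)$ for at most $h/d$ values $q\le h$. Hence the sum of $d$ over the raises is at most $mh(1+\log_2h)$.

Follow the price of the current element during one walk. It starts below $h$ and stays nonnegative. It grows by one at each raise, and by Lemma 4(a) it falls by at least $d$ at each exchange. So the sum of $d$ over the exchanges of a walk is at most $h$ plus the number of raises in that walk. In particular, every walk ends.

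To count the walks, put
$$\Phi=\sum_{e:\ p(e)<h}\max\{0,\ \lfloor Na(e)\rfloor-\ell(e)\}.$$
At the start of a phase each term is at most 1. In the first phase this holds because $a\le1$. In later phases it holds because no element was active before the duplication, and $\lfloor2t\rfloor\le2\lfloor t\rfloor+1$ for all $t$.

An exchange lowers the term of $e$ by one. It increases the term of $b$ by one if $b$ is then active, and otherwise it leaves that term at zero and ends the walk. A raise changes $\Phi$ only if the price reaches $h$, in which case a positive term disappears and the walk ends. Thus each walk lowers $\Phi$ by at least one, and a phase has at most $m$ walks.

The sum of $d$ over all exchanges is therefore at most $Kmh+mh$. Since $d\ge1$, this also bounds the number of exchanges. Adding the raises proves both claims. **q.e.d**

**Lemma 8** *A run is sound with probability at least $1-\delta$. It always uses $O(m\rho\log^2m\,\log(m/\delta))$ oracle calls and $O(m\rho^2\log^2m\,\log(m/\delta))$ further time.*

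**Proof:** Condition on the history before a trial. If $\varphi(e,q-d)>1/d$, the trial ends in a raise with probability at most $(1-1/d)^{sd}\le\exp(-s)$. By Lemma 7 and a union bound, the run is unsound with probability at most $(K+2)mh\exp(-s)\le\delta$.

For an independent set $I$, we have $e\notin\mathrm{cl}(I)$ exactly when $e\notin I$ and $I+e$ is independent. Each drawn index thus costs at most one oracle call and $O(\rho)$ time.

To find $b$, sort $B_i$ by nonincreasing price and use binary search to find the shortest prefix that spans $e$. The last element of this prefix has least price in $C_{B_i}(e)$. This takes $O(\log\rho)=O(s)$ calls and $O(s\rho)$ time.

So a trial costs $O(sd)$ calls and $O(sd\rho)$ time. By Lemma 7 the totals are $O(smh\log m)$ calls and $O(\rho smh\log m)$ time, as claimed. The initial base and all the duplications take $O(m)$ calls and $O(m\rho)$ time. Each value $\lfloor Na(e)\rfloor$ is updated with one comparison per phase. **q.e.d**

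### 3.3 Exact Minimization and Fractional Arboricity

**Proof of Theorem 1:** Run Guide-Bases with failure probability $\delta/2$, and draw $\lceil\log_2(2/\delta)\rceil$ bases independently from its list. By Lemmas 6 and 8, with probability at least $1-\delta$ one of them fits $\hat X=\hat X(a)$. Assume that this happens.

Apply Lemma 3(a) to each drawn base $B$, obtaining a value $\mu_B$ and a set $X_B$. Among the bases with least $\mu_B$, take one with the largest $|X_B|$, and return $X_B$.

By (1), $\mu_B\ge f_a(X_B)\ge\min f_a$. So whenever $\mu_B=\min f_a$, the set $X_B$ minimizes $f_a$ and is contained in $\hat X$. If $B$ fits $\hat X$, then $|\Gamma_B(\hat X)|-a(\hat X)=\min f_a$. In that case $\mu_B=\min f_a$ and $\hat X\subseteq X_B$, so $X_B=\hat X$. The returned set is therefore $\hat X$. The cost follows from Lemmas 3 and 8. **q.e.d**

**Proof of Theorem 2:** We make $O(m)$ calls to randomized subroutines. Give each a failure probability $\delta=\Theta(m^{-\gamma-1})$, small enough that these sum to at most $m^{-\gamma}$. Then $\log(m/\delta)=O(\log m)$.

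*Solving System 1.* Use Theorem 1 inside Bisected-Greedy. An independence test in $(M|Z)/A$ is one test in $M$, after adding the stored base of $A$ in $O(\rho)$ time. By Proposition 1, a round costs $O(m\rho\log^3m)$ calls and $O(m\rho^2\log^3m)$ time, and there are $O(\log m)$ rounds. These bounds hold even if a step errs, because the returned set is still a flat of its minor.

*Computing $\sigma$.* Here $w$ is the original, unscaled vector. Put $w_{\max}=\max_e w(e)$, so that $w_{\max}\le\sigma\le m\,w_{\max}$. For $\lambda\ge w_{\max}$ we have $w/\lambda\in[0,1]^E$, and $\hat X(w/\lambda)\neq\emptyset$ if and only if $\sigma\ge\lambda$. A binary search with $O(\log m)$ minimization steps therefore finds $\lambda$ with
$$\sigma\le\lambda\le\sigma+\frac{w_{\max}}{4\rho}.$$

Put $a=w/\lambda$, so that $\min f_a=0$. If $X^*$ attains the ratio $\sigma$, then
$$f_a(X^*)=r(X^*)\,\frac{\lambda-\sigma}{\lambda}\le\frac14 .$$
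Run Guide-Bases on $a$. If the run is sound, Lemma 6 shows that a random base from its list fits $X^*$ with probability at least $1/2$.

Draw $\lceil\log_2(1/\delta)\rceil$ bases, and for each compute $\sigma_B=\max_{X\ne\emptyset}w(X)/|\Gamma_B(X)|$ by Lemma 3(b). By (1), $\sigma_B\le\sigma$, with equality if $B$ fits $X^*$. So after a sound run, the largest $\sigma_B$ equals $\sigma$ with probability at least $1-\delta$. This computation is within the stated bounds.

Finally, solve System 1 with $\lambda=\sigma$ and $u=\infty$. **q.e.d**

## 4 Conclusions

Optimal covering augmentation with real weights can be solved exactly in any loopless matroid by a Monte Carlo algorithm that makes $O(m\rho\log^4m)$ independence tests. Since $a\in P$ exactly when $a\in[0,1]^E$ and $\min f_a=0$, Theorem 1 also tests membership in the matroid polytope, with high probability, using $O(m\rho\log^3m)$ tests. We do not know whether a deterministic algorithm can match these bounds.

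## 5 Appendix

### 5.1 Correctness of the Greedy Formula

**Proof of Lemma 1:** Let $x^0=w$. Obtain $x^i$ from $x^{i-1}$ by increasing coordinate $i$ as far as the conditions $x^i\in P$ and $x^i(i)\le u(i)$ allow. A coordinate that cannot be increased stays so when other coordinates grow. Hence $x^i$ is maximal in $\{x\in P\mid x\le a_i\}$.

By Fact 1, $x^i(E)=a_i(E)+\mu_i$, and no vector in that set has a larger total. Subtracting consecutive equations shows that $x=x^m$ is the vector in the lemma. The case $i=m$ shows that $x(E)$ is maximum.

Now let $z\in P$ satisfy $w\le z\le u$ and $z(E)=x(E)$, and put $E_i=\{1,\dots,i\}$. The vector that agrees with $z$ on $E_i$ and with $w$ elsewhere lies in $P$ and is at most $a_i$. Its total is thus at most $x^i(E)$, which means that $z(E_i)\le x(E_i)$. Summation by parts gives
$$\sum_{i=1}^m c(i)\big(z(i)-x(i)\big)=\sum_{i=1}^{m-1}\big(c(i+1)-c(i)\big)\big(x(E_i)-z(E_i)\big)\ge0 .$$
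**q.e.d**

### 5.2 Network Flow Model for a Given Base

**Proof of Lemma 3:** Find all the sets $C_B(e)$ by testing $B-b+e$ for each $e\notin B$ and $b\in B$. Build a network with a source, a sink, a node for each $e\in E$, and a further node $b'$ for each $b\in B$. Its arcs go

- from the source to each $e$, with capacity $a(e)$;
- from $e$ to $b'$ for each $b\in C_B(e)$, with infinite capacity;
- from each $b'$ to the sink, with capacity $t$, where $t>0$ is a parameter.

This network is bipartite, with $\rho+1$ nodes on one side and $O(m\rho)$ arcs. The source side of a finite cut consists of the source, a set $X\subseteq E$, and the copies of a set $S\supseteq\Gamma_B(X)$. Its capacity is $a(E\setminus X)+t|S|$. So minimum cuts correspond to minimizers of $t|\Gamma_B(X)|-a(X)$.

(a) Take $t=1$ and compute a maximum flow by Fact 2. The nodes that cannot reach the sink in the residual network form the largest source side of a minimum cut. This gives the largest minimizer $X$. Replacing $X$ by its superset $\mathrm{cl}(\Gamma_B(X))$ does not change $\Gamma_B(X)$, so $X$ equals that flat.

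(b) We may assume $a\ne0$. We use the standard Newton iteration. Start with $Y_0=E$, and write $n_j=|\Gamma_B(Y_j)|$ and $t_j=a(Y_j)/n_j$. Let $Y_{j+1}$ minimize $t_j|\Gamma_B(Y)|-a(Y)$. If the minimum is zero, then $t_j$ is the answer.

Otherwise $t_{j+1}>t_j$. If also $j\ge1$, the optimality of $Y_j$ at $t_{j-1}$ and the negativity of the minimum at $t_j$ give
$$t_{j-1}(n_j-n_{j+1})\le a(Y_j)-a(Y_{j+1})<t_j(n_j-n_{j+1}),$$
so $n_{j+1}<n_j$. Thus at most $\rho+1$ increasing parameter values occur. After reversing all arcs and interchanging source and sink, only the arcs leaving the source depend on $t$, and Fact 2 applies. **q.e.d**

### 5.3 The Graphic Case

For graphs, Guide-Bases can be replaced by recent specialized algorithms. We record the outcome for comparison with [19]. The gain in speed rests on the following cited results.

- **(G1)** For polynomially bounded integer weights, the canonical cut hierarchy of a graph can be computed by a randomized algorithm in $|E|^{1+o(1)}$ time [6]. It encodes the principal partition, and so gives $\sigma$ and the largest minimizer of $\lambda r-w$ for any given $\lambda$.
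- **(G2)** Let $T$ be an arborescence, and let $z$ dominate a convex combination of arborescences with the same root. One can sample an arborescence $T'$ with $\mathbf E[\mathbf 1_{T'}]\le(\mathbf 1_T+z)/2$, using one maximum flow on $\tilde O(|E|)$ arcs and $\tilde O(|E|)$ further time [10, Lemma 2.2].
- **(G3)** For a spanning tree, the infinite arcs in the network of Appendix 5.2 can be simulated by $O(|V|)$ auxiliary nodes and $O(|E|\log^2|V|)$ infinite arcs [10, Section 4.4].
- **(G4)** Maximum flow with polynomially bounded integer capacities takes almost-linear time [4].

**Proposition 2** *In a simple connected graph, an optimal covering augmentation can be found with high probability in $|E|^{1+o(1)}$ time for polynomially bounded integer weights, and in $O(|V||E|\log^5|V|)$ time for real weights.*

**Proof:** Glue the components of all minors in one round at a common vertex. This gives a connected multigraph $G'=(V',E')$ with $|V'|\le|V|$ and $|E'|\le|E|$, whose matroid is their direct sum. A round is then a single minimization step in $G'$. In calls to (G1) we pad small graphs with pendant edges, so that polynomial size and high probability refer to $|E|$.

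For polynomially bounded integer weights, find $\sigma$ by (G1), clear its denominator, and use (G1) in each round. This proves the first bound.

For real weights, find $\sigma$ in $O(|V||E|\log|V|)$ time by [14]. Consider a round with vector $a$ and largest minimizer $\hat X$, and put $N=8|E|$. Using Proposition 1 and (G1) twice, compute a maximal $x\le\lfloor Na\rfloor$ in $P(N)$, and then a base $x'\ge x$ of $P(N)$. Both are integral by Lemma 1. By Fact 1,
$$x(E')\ge N\big(r(\hat X)+a(E'\setminus\hat X)\big)-|E|,$$
and hence $x'(\hat X)/N\ge r(\hat X)-1/8$.

The edges inside any nonempty $U\subseteq V'$ have $x'$-weight at most $N(|U|-1)$, with equality for $U=V'$. By Hall's theorem, one flow therefore splits the weight of each edge between its two directions so that a chosen root receives weight 0 and every other vertex receives $N$. Every nonempty vertex set avoiding the root is then entered by weight at least $N$. By Edmonds' branching theorem [9], these arc weights divided by $N$ form a vector $z$ as in (G2).

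Start from any arborescence and apply (G2) $\lceil\log_2(8|V|)\rceil$ times. The resulting spanning tree $T$ has
$$\mathbf E\,|T\setminus\hat X|\le x'(E'\setminus\hat X)/N+\tfrac18 .$$
Since $|T|=x'(E')/N$, we get $\mathbf E\,|T\cap\hat X|\ge r(\hat X)-1/4$. So $T$ fits $\hat X$ with probability at least $3/4$. By (G1) and (G4), producing $O(\log|V|)$ independent such trees in every round takes $|E|^{1+o(1)}=O(|V||E|)$ time in all.

Finish each round as in the proof of Theorem 1, using the networks of (G3). Subdividing the arcs that do not meet an element node makes each network bipartite, with $O(|V|)$ nodes on one side. By Fact 2, each of the $O(\log^2|V|)$ flows takes $O(|V||E|\log^3|V|)$ time. **q.e.d**
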